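\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cL}{\mathcal{L}}

\title[A short convergence proof of the Schwarz alternating method]
{A short convergence proof of the Schwarz alternating method for
unconstrained elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We give a short proof of the theorem of Gong, Kwok and Tan on the Schwarz
alternating method for unconstrained distributed elliptic optimal control.
The setting is theirs: two overlapping Lipschitz subdomains and a
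self-adjoint, strictly elliptic operator with bounded measurable
coefficients and a nonnegative zeroth order term. We rotate the pair formed
by the state error and the scaled adjoint error. At the worst angle the
coupling term vanishes, and one energy identity bounds the length of the
pair by the Schwarz iterates for the elliptic equation. No product is
differentiated in space and no maximum principle is invoked. The conclusion
is also stronger. If one sweep for the equation contracts the maximum norm
by $\rho_e$ for all bounded nonnegative initial guesses, then the squared
error for the control problem contracts by $\rho_e^2$, rather than $\rho_e$,
for every regularization parameter $\alpha>0$. The same argument covers
finite difference schemes whose matrix is symmetric positive definite with
nonpositive off-diagonal entries.

\medskip
\noindent{\bf Keywords:}\quad Schwarz alternating method, Elliptic optimal
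control, Comparison principle, Finite differences, Contraction factor.

\section{Introduction}

This paper is concerned with the distributed optimal control problem
\begin{equation}\label{ocp}
\min_{u\in L^2(\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2
+\frac\alpha2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
\cL y=f+u\ \ \mbox{in }\Omega,\qquad y=0\ \ \mbox{on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb{R}^d$ is a bounded Lipschitz domain,
$f,y_d\in L^2(\Omega)$, $\alpha>0$, and
\[
\cL y=-\operatorname{div}(A\nabla y)+c_0y,
\]
where the matrix $A(x)$ is bounded, measurable, symmetric and uniformly
positive definite, and $0\le c_0\in L^\infty(\Omega)$. The optimal control is
$u=-\alpha^{-1}p$, where $y,p\in H^1_0(\Omega)$ solve the optimality system
(see \cite{JLLions})
\begin{equation}\label{kkt}
\cL y=f-\alpha^{-1}p,\qquad \cL p=y-y_d\qquad\mbox{in }\Omega .
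\end{equation}

For a single elliptic equation, the Schwarz alternating method can be
analyzed by orthogonal projections \cite{PLLions1} or by the maximum
principle \cite{PLLions2}. Neither approach applies directly to the saddle
point system \eqref{kkt}. In \cite[Theorem 3.4]{GKT}, Gong, Kwok and Tan
proved that the method for \eqref{kkt} converges whenever the method for
$\cL\xi=0$ does. They also proved that a maximum norm contraction factor
$\rho_e$ for the equation is a contraction factor for
\[
\eta=e_y^2+\alpha^{-1}e_p^2,
\]
where $e_y$ and $e_p$ are the errors in $y$ and $p$. They expected the best
bound uniform in $\alpha$ to be $\rho_e^2$ \cite[Remark 3.6]{GKT}, on the
evidence of experiments and a calculation in one dimension. More recently,
Ciaramella, Gong, Kwok and Tan treated the one dimensional case in
\cite{CGKT1} and the general case in \cite{CGKT2}. The abstract of
\cite{CGKT2} announces the same two conclusions as \cite{GKT}. We have not
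seen its full text, so our comparisons are with \cite{GKT}.

The proof in \cite{GKT} expands $\cL\eta$ by the product rule to obtain
$\cL\eta\le0$, and then applies the weak maximum principle
\cite[Theorem 8.1]{GT} on each subdomain. That principle is stated for $H^1$
functions. For $d\ge2$ the square of an $H^1$ function need not lie in $H^1$,
so this step also calls for a boundedness or approximation argument. The
finite difference case uses a second product identity and a discrete maximum
principle. Earlier, Donzelli, Gander and Haynes \cite{DGH} had used the
subharmonicity of $|z|^2$ in a similar way, for smooth solutions of
$\Delta z=\mathrm{i}\omega z$ and the parallel Schwarz method.

We work instead with the linear combinations
\[
v_\theta=e_y\cos\theta+\alpha^{-1/2}e_p\sin\theta,
\]
whose maximum over $\theta$ is $\sqrt\eta$. In the error equations, the
coupling between state and adjoint is a derivative with respect to $\theta$,
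so it disappears at an extremal angle. This gives a comparison lemma of a few
lines, which replaces both the product rule calculation and the maximum
principle. It applies directly to arbitrary $H^1$ errors, and its proof
carries over to the discrete case. Since it bounds $\sqrt\eta$ and not
$\eta$, it yields the factor $\rho_e^2$ with no further work.

Several ideas are borrowed. The function $\eta$, the induction over
subdomain solves and the restart after each sweep come from \cite{GKT}.
Testing with a positive part is the truncation method of Stampacchia
\cite{Stampacchia}. Describing a convex set by its supporting half-planes is
classical for weakly coupled systems (see \cite{Weinberger}). If $\theta$ is
read as time, $v_\theta$ is a periodic solution of a heat equation, and
comparison with a steady problem is familiar from Schwarz waveform relaxation
\cite{GanderStuart,GanderZhao}. Finally, our lemma is a domination inequality
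of the kind that follows from Kato's inequality \cite{Kato}, and we do not
claim the inequality itself as new. The contribution is its direct proof,
which needs no regularization of the modulus, and its use for \eqref{kkt}.

The analysis uses only the following basic properties of Sobolev functions
(see \cite[Chapter 7]{GT} and \cite[Chapter 6]{LiebLoss}). For a Lipschitz
domain $\omega\subset\Omega$, let $(\cdot,\cdot)$ be the inner product of
$L^2(\omega)$ and let $a(v,w)=(A\nabla v,\nabla w)+(c_0v,w)$. This form is
coercive on $H^1_0(\omega)$, and the trace on $\partial\omega$ preserves
inequalities. If $v\in H^1(\omega)$ and $v\le0$ on $\partial\omega$, then
$v^+=\max\{v,0\}$ has gradient $\mathbf{1}_{\{v>0\}}\nabla v$, and
\begin{equation}\label{trunc}
v^+\in H^1_0(\omega),\qquad a(v,v^+)=a(v^+,v^+).
\end{equation}
If $\psi,\phi\in H^1_0(\omega)$, then
$\sqrt{\psi^2+\phi^2}\in H^1_0(\omega)$.

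Section \ref{sec:method} recalls the algorithm. Section \ref{sec:cont}
contains the whole proof of the main theorem, and Section \ref{sec:disc}
treats finite differences. The appendix shows that, for the least admissible
$\rho_e$, the factor $\rho_e^2$ cannot be lowered uniformly in $\alpha$.

Differential equations and inequalities are understood weakly, boundary
values are traces, and inequalities between functions hold almost everywhere.
We write $\sup$ for the essential supremum over $\Omega$, and we extend
functions in $H^1_0(\omega)$ by zero.

\section{The Schwarz alternating method for the control problem}
\label{sec:method}

Let $\Omega=\Omega_1\cup\Omega_2$, where $\Omega_1$ and $\Omega_2$ are
overlapping Lipschitz domains. Step $j=2k+i$, with $k\ge0$ and $i\in\{1,2\}$,
is performed on $\Omega_i$. Steps $2k+1$ and $2k+2$ form a sweep.

\subsection{The method for the optimality system}
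The following is \cite[Algorithm 2.4]{GKT}.

\begin{Algorithm}\label{alg}\ \\
1. Take any $y^{(0)},p^{(0)}\in H^1_0(\Omega)$.\\
2. For $j=2k+i=1,2,\dots$, find $y^{(j)}\in y^{(j-1)}+H^1_0(\Omega_i)$ and
$p^{(j)}\in p^{(j-1)}+H^1_0(\Omega_i)$ such that
\[
\cL y^{(j)}=f-\alpha^{-1}p^{(j)},\qquad \cL p^{(j)}=y^{(j)}-y_d
\qquad\mbox{in }\Omega_i .
\]
\end{Algorithm}

In the unknowns $y^{(j)}$ and $\alpha^{-1/2}p^{(j)}$ the coupling is
skew-symmetric, so each step is well posed by the Lax--Milgram lemma. Each
step is also the optimality system of a control problem on $\Omega_i$
\cite[Section 2]{GKT}, with control $u^{(j)}=-\alpha^{-1}p^{(j)}$.

\subsection{The method for the elliptic equation}
Given $\xi^{(0)}\in H^1_0(\Omega)$, the Schwarz iterates for $\cL\xi=0$ with
zero boundary values are defined by
\begin{equation}\label{scalar}
\xi^{(j)}\in\xi^{(j-1)}+H^1_0(\Omega_i),\qquad
\cL\xi^{(j)}=0\ \ \mbox{in }\Omega_i .
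\end{equation}
We call $\rho_e$ a \emph{contraction factor} of \eqref{scalar} if
\begin{equation}\label{rate}
\sup\xi^{(2)}\le\rho_e\sup\xi^{(0)}\qquad
\mbox{for all bounded nonnegative }\xi^{(0)}\in H^1_0(\Omega).
\end{equation}
This is the rate hypothesis of \cite[Theorem 3.4]{GKT} for a single sweep. It
is not tied to one initial guess there either, since the proof in \cite{GKT}
applies it to a new initial guess at every sweep.

\section{Convergence analysis in the continuous case}\label{sec:cont}

We begin with the comparison lemma on which everything rests.

\begin{Lemma}\label{lem}
Let $\omega\subset\Omega$ be a Lipschitz domain and $\kappa>0$. Suppose that
$\psi,\phi,\xi\in H^1(\omega)$ satisfy
\[
\cL\psi=-\kappa\phi,\qquad \cL\phi=\kappa\psi,\qquad \cL\xi\ge0
\qquad\mbox{in }\omega,
\]
and put $v_\theta=\psi\cos\theta+\phi\sin\theta$. If $v_\theta\le\xi$ on
$\partial\omega$ for all $\theta\in\mathbb{R}$, then $v_\theta\le\xi$ in
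$\omega$ for all $\theta\in\mathbb{R}$.
\end{Lemma}

\begin{proof}
By linearity, $\cL v_\theta=-\kappa\,\partial_\theta v_\theta$. Let
$w_\theta=(v_\theta-\xi)^+\in H^1_0(\omega)$. The function
$F(\theta)=(w_\theta,w_\theta)$ is periodic, and by dominated convergence it
is differentiable with $F'(\theta)=2(\partial_\theta v_\theta,w_\theta)$. At
an angle $\theta$ where $F$ is largest, \eqref{trunc} gives
\[
a(w_\theta,w_\theta)=a(v_\theta-\xi,w_\theta)
\le-\kappa(\partial_\theta v_\theta,w_\theta)=-\frac\kappa2F'(\theta)=0 .
\]
Hence $w_\theta=0$ at this angle. So $\max F=0$, and $w_\theta=0$ at every
angle.
\end{proof}

Now let $e_y^{(j)}=y-y^{(j)}$ and $e_p^{(j)}=p-p^{(j)}$ be the errors of
Algorithm \ref{alg}, and put
\[
\kappa=\alpha^{-1/2},\qquad \psi^{(j)}=e_y^{(j)},\qquad
\phi^{(j)}=\kappa e_p^{(j)},\qquad
\eta^{(j)}=(\psi^{(j)})^2+(\phi^{(j)})^2 .
\]
Subtracting the equations of step $j=2k+i$ from \eqref{kkt}, we obtain
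\begin{equation}\label{err}
\cL\psi^{(j)}=-\kappa\phi^{(j)},\qquad \cL\phi^{(j)}=\kappa\psi^{(j)}
\qquad\mbox{in }\Omega_i .
\end{equation}
The main theorem follows by applying the lemma at each step.

\begin{Theorem}\label{main}
Let $\alpha>0$ and $y^{(0)},p^{(0)}\in H^1_0(\Omega)$, and start
\eqref{scalar} from $\xi^{(0)}=\sqrt{\eta^{(0)}}\in H^1_0(\Omega)$. Then
\begin{equation}\label{dom}
\sqrt{\eta^{(j)}}\le\xi^{(j)}\quad\mbox{in }\Omega,\qquad j=0,1,2,\dots
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] If the Schwarz method \eqref{scalar} converges to zero in the
maximum norm, in an $L^q$ norm, or almost everywhere, then $y^{(j)}\to y$ and
$p^{(j)}\to p$ in the same sense.
\item[(ii)] If \eqref{rate} holds with $\rho_e\in(0,1)$, then
\begin{equation}\label{contr}
\sup\eta^{(2k)}\le\rho_e^2\,\sup\eta^{(2k-2)},\qquad k=1,2,\dots
\end{equation}
\end{enumerate}
\end{Theorem}

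\begin{proof}
Let $v^{(j)}_\theta=\psi^{(j)}\cos\theta+\phi^{(j)}\sin\theta$. Since
$\sqrt{\eta^{(j)}}$ is the supremum of $v^{(j)}_\theta$ over all $\theta$,
and also over rational $\theta$, \eqref{dom} says that
$v_\theta^{(j)}\le\xi^{(j)}$ for all $\theta$. This holds for $j=0$. Suppose
it holds for $j-1$. Step $j$ changes neither $v_\theta$ nor $\xi$ outside
$\Omega_i$ or on $\partial\Omega_i$, so the inequality persists there. By
\eqref{err} and Lemma \ref{lem} it holds in $\Omega_i$ as well. This proves
\eqref{dom}, and (i) is immediate.

For (ii) we may assume that $\eta^{(2k-2)}$ is bounded. Taking step $2k-2$ as
the initial step, \eqref{dom} and \eqref{rate} give
$\sup\sqrt{\eta^{(2k)}}\le\rho_e\sup\sqrt{\eta^{(2k-2)}}$, which is
\eqref{contr}.
\end{proof}

Since $\rho_e^2<\rho_e$, this proves \cite[Theorem 3.4]{GKT}. Iterating
\eqref{contr} and integrating over $\Omega$ gives an $L^2$ estimate.

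\begin{Corollary}
If \eqref{rate} holds with $\rho_e\in(0,1)$, then for all $\alpha>0$ and
$k\ge0$,
\[
\|e_y^{(2k)}\|_{L^2(\Omega)}^2+\alpha^{-1}\|e_p^{(2k)}\|_{L^2(\Omega)}^2
\le|\Omega|\,\rho_e^{2k}\sup\eta^{(0)} .
\]
\end{Corollary}

\begin{Remark}
We add two comments, neither of which is needed above.
\begin{enumerate}
\item Asymptotic rates are squared too. If the sequence in Theorem \ref{main}
satisfies $\sup\xi^{(2k)}\le C\rho^k$, then \eqref{dom} gives
$\sup\eta^{(2k)}\le C^2\rho^{2k}$.

\item In \cite{GKT} the iteration \eqref{scalar} is started from $\eta^{(0)}$
and not from its square root. That comparison also follows from ours. Suppose
that $\eta^{(0)}\in H^1_0(\Omega)$, and let $\chi^{(j)}$ be the iterates
\eqref{scalar} with $\chi^{(0)}=\eta^{(0)}$. For $t>0$ put
$m^{(j)}=(t+\chi^{(j)}/t)/2$. Then $m^{(0)}\ge\sqrt{\eta^{(0)}}$ and
$\cL m^{(j)}=tc_0/2\ge0$ in $\Omega_i$, so the induction above gives
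$\sqrt{\eta^{(j)}}\le m^{(j)}$. Thus
$2t\sqrt{\eta^{(j)}}-t^2\le\chi^{(j)}$, and the supremum over rational $t>0$
yields $\eta^{(j)}\le\chi^{(j)}$. Hence the conclusions of \cite{GKT} are
recovered even if convergence or contraction of \eqref{scalar} is known only
for the initial guesses used there.
\end{enumerate}
\end{Remark}

\section{The discrete case}\label{sec:disc}

\subsection{The discrete problem and the method}
Let $I$ be the set of interior grid points. We assume that the discrete
operator $\cL_h\in\mathbb{R}^{I\times I}$ is symmetric positive definite and
has nonpositive off-diagonal entries. The three-, five- and seven-point
schemes for $-\Delta$ with zero boundary values, which are the schemes
considered in \cite{GKT}, have these properties. The discrete optimality
system is
\begin{equation}\label{dkkt}
\cL_hY=F_h-\alpha^{-1}P,\qquad \cL_hP=Y-Y_d,
\end{equation}
where $F_h$ and $Y_d$ represent $f$ and $y_d$. Our $P$ is the vector
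$h^{-2}P$ of \cite[(4.5)]{GKT}.

Let $I=I_1\cup I_2$, and take any $Y^{(0)},P^{(0)}\in\mathbb{R}^I$. Step
$j=2k+i$ of the method changes only the entries indexed by $I_i$, so that the
rows of \eqref{dkkt} indexed by $I_i$ are satisfied. The iterates $\Xi^{(j)}$
for $\cL_h\Xi=0$ are defined in the same way. Squares, roots, positive parts
and inequalities of vectors are taken entrywise.

\subsection{Convergence analysis}
Put $E^{(j)}=(Y-Y^{(j)})^2+\alpha^{-1}(P-P^{(j)})^2$.

\begin{Theorem}\label{dmain}
Let $\cL_h$ be as above, $\alpha>0$ and $\Xi^{(0)}=\sqrt{E^{(0)}}$. Then
$\sqrt{E^{(j)}}\le\Xi^{(j)}$ for all $j$. In particular, the method for
\eqref{dkkt} converges if the method for $\cL_h\Xi=0$ does. If
$\max\Xi^{(2)}\le\rho_{e,d}\max\Xi^{(0)}$ for every initial guess
$\Xi^{(0)}\ge0$, then
\[
\max E^{(2k)}\le\rho_{e,d}^2\max E^{(2k-2)},\qquad k=1,2,\dots
\]
\end{Theorem}

\begin{proof}
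Suppose that $\sqrt{E^{(j-1)}}\le\Xi^{(j-1)}$, and let
\[
V_\theta=(Y-Y^{(j)})\cos\theta+\kappa(P-P^{(j)})\sin\theta,\qquad
D_\theta=V_\theta-\Xi^{(j)},\qquad W_\theta=D_\theta^+ .
\]
Then $W_\theta=0$ outside $I_i$, and
$\cL_hD_\theta=-\kappa\,\partial_\theta V_\theta$ on $I_i$. The vectors
$W_\theta$ and $W_\theta-D_\theta$ are nonnegative with disjoint supports, so
$W_\theta^T\cL_h(W_\theta-D_\theta)\le0$. At an angle that maximizes
$W_\theta^TW_\theta$ we therefore have
\[
W_\theta^T\cL_hW_\theta\le W_\theta^T\cL_hD_\theta
=-\frac\kappa2\,\frac{d}{d\theta}\big(W_\theta^TW_\theta\big)=0 .
\]
Hence $W_\theta=0$ at this angle, and so at every angle. This means
$\sqrt{E^{(j)}}\le\Xi^{(j)}$, which completes the induction. The contraction
estimate follows by taking step $2k-2$ as the initial step.
\end{proof}

This gives \cite[Theorem 4.8]{GKT} with $\rho_{e,d}^2$ in place of
$\rho_{e,d}$.

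\section{Conclusion}

One energy identity, taken at the worst angle, shows that the Schwarz
iterates for the elliptic equation dominate the length of the scaled
state--adjoint error. The convergence theorem of \cite{GKT} follows, with the
contraction factor squared. The argument uses that control and observation
act on the whole domain and that the control is unconstrained. In the
discrete case it uses the sign condition on $\cL_h$ and the entrywise
coupling in \eqref{dkkt}, so it does not cover finite elements with a
consistent mass matrix.

\appendix
\section{Optimality of the squared factor}

\begin{Proposition}
Fix $\cL$ and the decomposition of $\Omega$. Suppose that $\rho\ge0$
satisfies $\sup\eta^{(2)}\le\rho\sup\eta^{(0)}$ for all $\alpha>0$ and all
initial guesses with $\eta^{(0)}$ bounded. Then \eqref{rate} holds with
$\sqrt\rho$ in place of $\rho_e$. Hence $\rho\ge\rho_e^2$ when $\rho_e$ is
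the least constant in \eqref{rate}.
\end{Proposition}

\begin{proof}
Let $\xi^{(0)}\in H^1_0(\Omega)$ be bounded and nonnegative, and choose
$y^{(0)}=y-\xi^{(0)}$ and $p^{(0)}=p$. Then $\sqrt{\eta^{(0)}}=\xi^{(0)}$. By
\eqref{dom} we have $|\phi^{(j)}|\le\xi^{(j)}$, and the right side does not
depend on $\alpha$. The difference $d^{(j)}=\psi^{(j)}-\xi^{(j)}$ satisfies
\[
d^{(0)}=0,\qquad d^{(j)}-d^{(j-1)}\in H^1_0(\Omega_i),\qquad
\cL d^{(j)}=-\kappa\phi^{(j)}\ \ \mbox{in }\Omega_i .
\]
Testing with $d^{(j)}-d^{(j-1)}$ gives
\[
\|d^{(j)}\|_{H^1(\Omega)}\le
C\big(\|d^{(j-1)}\|_{H^1(\Omega)}+\kappa\|\xi^{(j)}\|_{L^2(\Omega)}\big)
\]
with $C$ independent of $\alpha$. Therefore $\psi^{(2)}\to\xi^{(2)}$ in
$L^2(\Omega)$ as $\alpha\to\infty$. By hypothesis
$\psi^{(2)}\le\sqrt\rho\,\sup\xi^{(0)}$ for every $\alpha$, and this bound
passes to the limit.
\end{proof}

\end{document}
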